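# Same Concept, Same Direction Up to One Linear Map: Optimal Contrastive Dictionaries in Superposition

Claude

*Autonomous unpublished manuscript*

## Abstract

Vision–language models represent a concept by one direction in image embeddings and by a different direction in text embeddings. We ask whether the contrastive objective calls for this *cross-modal feature heterogeneity*. For sparse Poisson concepts in linear superposition, we determine the optimal population InfoNCE objective over all pairs of dictionaries, including its leading constant. Below a critical dimension, we prove that every global optimum has the same structure: up to vanishing relative error, the text dictionary is the image dictionary multiplied by the inverse image covariance. Heterogeneity at the optimum is therefore one linear map, common to the represented concepts and computable without paired data. The small residual still matters, because exactly shared directions can be suboptimal by an unbounded factor. The proofs rest on a new sharp inequality. Every real square matrix $M$ with rank at most $d$ and nonnegative trace satisfies $\sum_{i,j}(e^{M_{ij}}-1-M_{ij})\ge(\operatorname{tr}M)^2/(2d)$.

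## 1 Introduction

Vision–language models (VLMs) such as CLIP [1] are trained to give matching images and captions a large inner product. Under the linear representation hypothesis [2, 3], each embedding is a sparse combination of feature directions, and there are many more features than dimensions.

Lee, Kwon, Min, and Sohn [4] estimated these directions with sparse autoencoders (SAEs). They found that the image direction $\phi_i$ and the text direction $\psi_i$ of a concept are far apart, with a mean cosine distance near $0.5$. They named this *cross-modal feature heterogeneity* and proposed matching the two dictionaries through coactivations on paired data. Their theory takes the dictionaries as given. As a possible cause of the mismatch, they suggest that training aligns rare concepts less strongly than frequent ones.

This leaves a basic question open. **Does the objective need two different dictionaries, or is there one dictionary seen in two coordinate systems?**

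There is a concrete reason to expect two dictionaries to help. The contrastive loss charges exponentially for positive interference between concepts, but only linearly for negative interference. A shared dictionary cannot skew its interference negatively, because every entrywise power of a Gram matrix has a nonnegative sum. Two dictionaries have no such restriction. For example, the matrix with entries $1-(i-j)^2$ has rank at most three, a unit diagonal, and no positive off-diagonal entry, whatever its size.

We show that, to leading order, everything this freedom offers is obtained by one coordinate that separates the modalities. Our contributions are as follows.

- In Section 4, we prove an exponential Welch bound that needs neither symmetry nor positive semidefiniteness (Theorem 1).
- In Section 5, we determine the optimal contrastive objective as a function of the dimension and the concept frequencies (Theorem 2).
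- We then show that below a critical dimension, every global optimum satisfies $\psi_i\propto\Sigma^{-1}\phi_i$ in mean square, where $\Sigma$ is the image covariance (Theorem 3 and Corollary 1).
- Finally, we show that exactly shared directions can lose an unbounded factor (Proposition 1).

## 2 Related Work

**Optima of contrastive objectives.** Wang and Isola [5] analyze the large-batch InfoNCE loss [6] through alignment and uniformity. Linear multimodal contrastive learning has been connected to the singular value decomposition [7]. For Gaussian data, the log-partition function is quadratic and the problem reduces to low-rank approximation [8]. Related reasoning motivates aligning CLIP concepts by canonical correlation analysis [9]. For sparse codes the log-partition function is not quadratic, and an optimized dictionary need not produce Gaussian embeddings. Our results cover all dictionaries, without an incoherence or Gaussianity assumption.

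**Capacity of superposition.** Garg, Kleinberg, and Peng [10] give nearly matching bounds for worst-case linear readout, and show that representation and probe directions can be almost orthogonal. Vompa [11] gives high-probability sufficient conditions. Using a random projection approximation, Guo, Liu, and Gore [12] predict for a tied ReLU autoencoder a transition at width of order $k\log(n/k)$, followed by inverse-width decay of the loss. Theorem 2 proves a law of this shape for InfoNCE. To our knowledge, it is the first bound with the sharp leading constant over all pairs of overcomplete dictionaries for this loss.

**Joint representations of vision–language models.** The modality gap was documented by Liang et al. [13]. Our construction borrows the device of an extra coordinate with opposite signs from analyses of the sigmoid loss [14, 15]. Inverse covariances also relate encoding and decoding directions in linear models [16] and in the causal inner product of Park, Choe, and Veitch [3]. Here that relation is derived from optimality in superposition.

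## 3 Preliminaries

**Embeddings as linear combinations of features.** A scene contains $z_i\sim\mathrm{Poisson}(p_i)$ instances of concept $i$, independently over $i\in[n]$, where $0<p_i\le1/2$. Each instance appears in the image with probability $a\in(0,1]$. Independently, it appears in the caption with probability $b\in(0,1]$. Let $z^{\mathrm I}$ and $z^{\mathrm T}$ be the resulting counts. The embeddings are
$$x=\Phi z^{\mathrm I},\qquad y=\Psi z^{\mathrm T},$$
where $\Phi,\Psi\in\mathbb R^{d\times n}$ have unit columns $\phi_i,\psi_i$. With $a=b=1$ and equal frequencies, this is the shared-code model of [4] with Poisson activations. We write
$$q=ab,\qquad k=\sum_ip_i,\qquad \ell_i=\log(1+1/p_i),\qquad \ell=\max_i\ell_i,\qquad H=\sum_ip_i\ell_i .$$
Thus $k$ is the mean number of instances in a scene. For rare concepts, $H$ is the entropy of a scene to leading order.

**Contrastive objective.** Let $\beta>0$ be the inverse temperature, and let $(x',y')$ be an independent copy of $(x,y)$. We maximize
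$$\mathcal I(\Phi,\Psi)=\beta\,\mathbb E\langle x,y\rangle-\tfrac12\mathbb E_x\log\mathbb E_{y'}e^{\beta\langle x,y'\rangle}-\tfrac12\mathbb E_y\log\mathbb E_{x'}e^{\beta\langle x',y\rangle}.$$
This is the population form of $\log N$ minus the symmetric InfoNCE loss with batch size $N$ [5, 8], with inner-product scores. A maximizer exists by compactness.

**Signal and interference.** Let $g(u)=e^u-1-u$, which is convex and nonnegative. For an $n\times n$ matrix $M$ and weights $w\in\mathbb R_+^n$, define
$$T_w(M)=\sum_iw_iM_{ii},\qquad V_w(M)=\sum_{i,j}w_iw_j\,g(M_{ij}),\qquad J_w=T_w-V_w .$$

**Lemma 1.** *Let $M_{ij}=\beta\langle\phi_i,\psi_j\rangle$, $c_j=\sum_ip_i(e^{M_{ij}}-1)$, and $c'_j=\sum_ip_i(e^{M_{ji}}-1)$. Then*
$$\frac{\mathcal I(\Phi,\Psi)}q=J_p(M)-\frac12\sum_jp_j\left(\frac{g(ac_j)}a+\frac{g(bc'_j)}b\right)\le J_p(M).\tag{1}$$

The notation $O(\cdot)$ hides absolute constants. All proofs are in Appendix C.

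## 4 An Exponential Welch Bound for Heterogeneous Dictionaries

Lemma 1 reduces the upper bound to a question about matrices: how much interference $V$ must accompany a given signal $T$ at rank $d$?

**Theorem 1.** *Let $M$ be a real $n\times n$ matrix such that $M+M^\top$ has at most $d$ positive eigenvalues. This holds in particular if $\operatorname{rank}M\le d$. Then $J_w(M)\le d/2$ for every $w\in\mathbb R_+^n$. Equivalently, for every such $w$,*
$$\sum_{i,j}w_iw_j\left(e^{M_{ij}}-1-M_{ij}\right)\ \ge\ \frac1{2d}\Big(\sum_iw_iM_{ii}\Big)_+^2 .\tag{2}$$

Rescaling $M$ toward zero in (2) gives the first Welch bound [17], so the constant is sharp. For a Gram matrix, (2) follows from that bound and the Schur product theorem. This argument fails for two dictionaries, because odd moments can be negative and $g(u)$ is far smaller than $u^2/2$ for large negative $u$.

Our proof optimizes the weights, in the spirit of Motzkin and Straus [18], together with the vectors. At a maximizer, the second-order condition in the weights makes the entrywise image of the matrix under $g$ positive semidefinite. The identity $g'(u)=u+g(u)$ then turns the first-order condition in the vectors into a bound on the trace.

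## 5 Analysis of Contrastive Optima under Cross-Modal Feature Heterogeneity

Theorem 2 gives the optimal value, Theorem 3 describes all dictionaries that approach it below the critical dimension, and Proposition 1 quantifies the cost of sharing directions exactly.

**Why a dimension is worth half a nat.** Define
$$F(d,H)=\max_{0\le T\le H}\Big(T-\frac{T^2}{2d}\Big)=\begin{cases}d/2,&d\le H,\\[2pt] H-H^2/(2d),&d\ge H.\end{cases}$$

**Theorem 2.** *For all $\Phi$, $\Psi$, and $\beta$,*
$$\mathcal I(\Phi,\Psi)\le q\,F(d,H).$$
*Conversely, suppose that $\beta\ge2\ell$, $\ell p_{\max}\le1$, and $d\ge8\ell^2\log(2n)$. Put $\theta=\min\{1,d/H\}$ and $\varepsilon=p_{\max}^{1-\theta}+\sqrt{\ell p_{\max}}$. Then*
$$\max_{\Phi,\Psi}\mathcal I(\Phi,\Psi)\ge q\big(F(d,H)-O(\ell+k\varepsilon)\big).$$

Under these hypotheses, the bounds agree up to a factor $1+o(1)$ whenever $k\le d$, $\ell p_{\max}\to0$, and $\ell=o(H)$. Indeed, if $\theta\le1/2$, then $\varepsilon\to0$. If $\theta>1/2$, then $k\le H/\log(1/p_{\max})=o(F)$.

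Each dimension therefore contributes $q/2$ nats until $d$ reaches $H$. Beyond that point the shortfall from $qH$ is $qH^2/(2d)$, up to $O(q(k+\ell))$. The lower bound uses one shared random dictionary and one coordinate with opposite signs in the two modalities. Two further coordinates only restore unit norms.

**Why heterogeneity reduces to one linear map.** Let $\Sigma=\sum_ip_i\phi_i\phi_i^\top=\operatorname{Cov}(x)/a$. Define
$$\bar\phi_i=\Sigma^{-1/2}\phi_i,\qquad \bar\psi_i=\beta\,\Sigma^{1/2}\psi_i,$$
using the pseudoinverse if $\Sigma$ is singular. This change of coordinates whitens the images and preserves every score, since $\langle\bar\phi_i,\bar\psi_j\rangle=M_{ij}$.

**Theorem 3.** *Let $\beta\ge1$ and $0<\delta\le1$. If $\mathcal I(\Phi,\Psi)\ge(1-\delta)\,qd/2$, then*
$$\frac1d\sum_ip_i\,\|\bar\phi_i-\bar\psi_i\|^2=O\big(\beta^4\delta^{1/6}\big).$$

This is a relative error, because $\sum_ip_i\|\bar\phi_i\|^2=\operatorname{rank}\Sigma$, and Theorem 1 places this rank in $[(1-\delta)d,d]$. The bound does not depend on $n$, $d$, or the frequencies.

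To express it through the cosine distance $d_{\cos}=1-\cos$ used in [4], let $\pi_i=p_i\|\bar\phi_i\|^2/\operatorname{rank}\Sigma$. These weights sum to one and give the share of the embedding space occupied by each concept. We set $d_{\cos}=1$ when one vector is zero.

**Corollary 1.** *Fix $c\in(0,1)$. Let $d\to\infty$ with*
$$k\le d\le(1-c)H,\qquad p_{\max}\le d^{-c},\qquad 2\ell\le\beta\le d^{o(1)} .$$
*Then every global maximizer of $\mathcal I$ satisfies*
$$\mathcal I=\big(1-d^{-\Omega(1)}\big)\frac{qd}2,\qquad \sum_i\pi_i\,d_{\cos}(\bar\phi_i,\bar\psi_i)\le d^{-\Omega(1)},$$
*where the exponents depend only on $c$.*

The assumptions allow superpolynomially many concepts with widely varying frequencies. A concept may be left with a negligible share of the space. Apart from concepts of vanishing total share, however, image and text directions agree after a single change of coordinates, whether the concepts are rare or frequent.

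The raw cosine distance, by contrast, can take any fixed value in $(0,1)$ among asymptotically optimal models (Appendix B). A measured distance of $0.5$ is thus consistent with a common dictionary. The corollary predicts that multiplying the text directions by the image covariance aligns them with the image directions in the Mahalanobis metric. Computing this map requires only unpaired images.

**Why the directions cannot coincide exactly.** The residual in Theorem 3 is small in mean square. It nevertheless adds up coherently over the concepts in a scene, and removing it can be costly.

**Proposition 1.** *Let $\kappa=k/\max\{a,b\}$. Suppose $\langle\mathbb Ex,\mathbb Ey\rangle\ge0$, as holds when $\Psi=\Phi$ or when $\Psi=A\Phi$ with $A\succeq0$. Then, for every $\beta$,*
$$\mathcal I(\Phi,\Psi)\le q\sqrt{2d\kappa\log(1+8d/\kappa)} .$$

This is $o(qd)$ as $d/\kappa\to\infty$. For example, take $a=b=1$ and equal frequencies, in the regime where Theorem 2 is tight. Two dictionaries reach $\mathcal I\ge H/3$ with $d=O(k\ell)$, whereas a shared dictionary needs $d=\Omega(k\ell^2/\log\ell)$. The two modalities in this example carry identical codes, so the asymmetry comes from the objective.

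## 6 Conclusion

We determined the optimal contrastive objective for sparse Poisson concepts in linear superposition. Below the entropy of a scene, heterogeneity at the optimum consists of one linear change of coordinates and a vanishing residual. The change of coordinates can produce large angles without affecting the loss. The residual produces almost no angle, yet it can improve the objective by an unbounded factor. Both conclusions follow from an exponential Welch bound for arbitrary low-rank matrices.

## References

[1] A. Radford et al. Learning transferable visual models from natural language supervision. ICML, 2021.

[2] N. Elhage et al. Toy models of superposition. Transformer Circuits Thread, 2022.

[3] K. Park, Y. J. Choe, and V. Veitch. The linear representation hypothesis and the geometry of large language models. ICML, 2024.

[4] C. Lee, J. Kwon, K. Min, and J. Sohn. Same concept, different directions: Cross-modal feature heterogeneity in sparse autoencoders. arXiv:2606.29888, 2026.

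[5] T. Wang and P. Isola. Understanding contrastive representation learning through alignment and uniformity on the hypersphere. ICML, 2020.

[6] A. van den Oord, Y. Li, and O. Vinyals. Representation learning with contrastive predictive coding. arXiv:1807.03748, 2018.

[7] R. Nakada, H. I. Gulluk, Z. Deng, W. Ji, J. Zou, and L. Zhang. Understanding multimodal contrastive learning and incorporating unpaired data. arXiv:2302.06232, 2023.

[8] R. Baptista, A. M. Stuart, and S. Tran. A mathematical perspective on contrastive learning. arXiv:2505.24134, 2025.

[9] E. Gordon, M. Y. Levi, and G. Gilboa. SCoCCA: Multi-modal sparse concept decomposition via canonical correlation analysis. arXiv:2603.13884, 2026.

[10] N. Garg, J. Kleinberg, and K. Peng. How many features can a language model store under the linear representation hypothesis? arXiv:2602.11246, 2026.

[11] E. Vompa. High-probability guarantees for linear accessibility in feature superposition. arXiv:2609.09556, 2026.

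[12] L. Guo, Y. Liu, and J. Gore. Emergent phases of superposition: From partial to full representation. arXiv:2609.36455, 2026.

[13] W. Liang, Y. Zhang, Y. Kwon, S. Yeung, and J. Zou. Mind the gap: Understanding the modality gap in multi-modal contrastive representation learning. NeurIPS, 2022.

[14] C. Lee, J. Chang, and J. Sohn. Analysis of using sigmoid loss for contrastive learning. AISTATS, 2024.

[15] K. Bangachev, G. Bresler, I. Noman, and Y. Polyanskiy. Global minimizers of sigmoid contrastive loss. NeurIPS, 2025.

[16] S. Haufe et al. On the interpretation of weight vectors of linear models in multivariate neuroimaging. NeuroImage, 2014.

[17] L. R. Welch. Lower bounds on the maximum cross correlation of signals. IEEE Transactions on Information Theory, 1974.

[18] T. S. Motzkin and E. G. Straus. Maxima for graphs and a new proof of a theorem of Turán. Canadian Journal of Mathematics, 1965.

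## A Limitations and Future Work

The results concern linear embeddings, Poisson counts, and the population objective. Feature directions have unit norm, but the embeddings are not renormalized as they are in CLIP. The probabilities $a$ and $b$ are the same for all concepts. Concept-dependent reporting could produce heterogeneity that no linear map removes.

Theorem 2 covers both sides of $d=H$, but Corollary 1 covers only $d\le(1-c)H$. We have not proved a structure theorem above this range. An image shows about $ak$ concepts, so for small $a$ the range can still include dimensions well above $ak\log n$, the scale that suffices for linear readout [11].

The exponents in Theorem 3 are not optimized, and its bound is not numerically informative at current model sizes. We have not tested the predicted alignment on trained VLMs.

## B Additional Discussion on Cross-Modal Feature Heterogeneity

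**Raw angles are not determined by the loss.** Consider the construction in Theorem 2 with equal frequencies, in the regime of Corollary 1. The absolute values of the coordinates of $\phi_i$ do not depend on $i$, and the same holds for $\psi_i$. For a positive diagonal matrix $D$, the norms $\|D\phi_i\|$ and $\|D^{-1}\psi_i\|$ are therefore independent of $i$. Normalizing these vectors and absorbing both norms into $\beta$ leaves $M$ unchanged.

In the notation of that proof, with $t_i=t$, the new inverse temperature $\beta'$ can be any number greater than $t+t^2/(2r)$. The raw cosine is $(t-t^2/(2r))/\beta'$. Since $t/r\to0$, every fixed value in $(0,1)$ occurs.

**Magnitudes and correlated concepts.** Suppose a scene is a sum of patterns from a finite set $\{h_\alpha\}\subset\mathbb R_+^n$, with independent Poisson counts, and each occurrence is shown or omitted as a whole. This allows variable magnitudes and co-occurring concepts. Treat $\Phi h_\alpha$ and $\Psi h_\alpha$ as the columns. The proofs of Lemma 1, of the bound $\mathcal I\le qd/2$, and of Theorem 3 use unit norms only through $|M_{ij}|\le\beta$. These results therefore hold for patterns, with $\beta$ in the error term replaced by $\max\{1,\max_{i,j}|M_{ij}|\}$.

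## C Proofs of Theoretical Results

### Proof of Lemma 1

Let $m=\sum_{i,j}p_ip_jM_{ij}$. Since $\mathbb E z_i^{\mathrm I}z_j^{\mathrm T}=q(p_ip_j+p_i\mathbf 1_{i=j})$, we have $\beta\,\mathbb E\langle x,y\rangle=q(T_p+m)$.

The coordinates of $z^{\mathrm I}$ are independent Poisson variables with means $ap_i$, and those of $z^{\mathrm T}$ have means $bp_i$. Applying the Poisson moment generating function twice gives
$$\mathbb E_x\log\mathbb E_{y'}e^{\beta\langle x,y'\rangle}=\sum_jbp_j\Big(\mathbb E\,e^{\sum_iz_i^{\mathrm I}M_{ij}}-1\Big)=b\sum_jp_j(e^{ac_j}-1).$$
The other term is symmetric, so
$$\frac{\mathcal I}q=T_p+m-\frac12\sum_jp_j\Big(\frac{e^{ac_j}-1}a+\frac{e^{bc_j'}-1}b\Big).\tag{3}$$
Substituting $e^u-1=u+g(u)$ and $\sum_jp_jc_j=\sum_jp_jc_j'=m+V_p$ yields (1). ∎

### Proof of Theorem 1

If $\operatorname{rank}M\le d$, the quadratic form of $M$ vanishes on $\ker M$, which has codimension at most $d$. Hence $M+M^\top$ has at most $d$ positive eigenvalues.

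Replacing $M$ by its symmetric part preserves $T_w$. By convexity of $g$, it does not increase $V_w$. It therefore suffices to consider
$$S=UU^\top-N,\qquad U\in\mathbb R^{n\times d},\quad N\succeq0 .$$
Fix $N$ and $\eta>0$. Let $u_i$ denote the rows of $U$, and maximize
$$f(w,U)=J_w(UU^\top-N)-\eta\sum_iw_i$$
over all $w\in\mathbb R_+^n$ and all $U$.

**The maximum is attained.** Let $h(s)=\sup_{v\ge0}\big(vs-v^2g(s)\big)$. This is $0$ for $s\le0$ and $s^2/(4g(s))$ for $s>0$. Thus $h\le1/2$, and $h(s)\to0$ as $s\to\infty$.

Since $g\ge0$, we have $f\le n/2-\eta\sum_iw_i$. So the supremum is finite, and $w$ is bounded along a maximizing sequence. If some row $u_i$ is unbounded, pass to a subsequence on which $S_{ii}=\|u_i\|^2-N_{ii}\to\infty$. Resetting $w_i$ and $u_i$ to zero lowers $f$ by at most $h(S_{ii})\to0$. Repeating this for each row gives a bounded maximizing sequence. By continuity, a maximizer $(w,U)$ exists.

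**Optimality conditions.** If $w=0$, the maximum is $0$. Otherwise, restrict all matrices to the support of $w$ and set $G_{ij}=g(S_{ij})$.

(i) Stationarity under scaling of $w$ gives $T_w-\eta\sum_iw_i=2V_w$. Hence $f=V_w\le T_w/2$.

(ii) The function $f$ is quadratic in $w$ with Hessian $-2G$, and all remaining weights are positive. Hence $G\succeq0$.

(iii) Stationarity in $u_i$, together with $g'(s)=s+g(s)$, gives
$$u_i=\sum_jw_j\,g'(S_{ij})\,u_j=\sum_jw_j(S_{ij}+G_{ij})\,u_j .$$

**The trace bound.** Let $W=\operatorname{diag}(w)$, and write $\tilde B=W^{1/2}BW^{1/2}$ for a square matrix $B$. Let $P$ be the orthogonal projection onto the column space of $W^{1/2}U$. Condition (iii) says that $(\tilde S+\tilde G)P=P$. By (ii),
$$\operatorname{tr}(\tilde SP)=\operatorname{tr}P-\operatorname{tr}(\tilde GP)\le d .$$
On the orthogonal complement,
$$\operatorname{tr}\big(\tilde S(I-P)\big)=-\operatorname{tr}\big(\tilde N(I-P)\big)\le0 .$$
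Adding these gives $T_w=\operatorname{tr}\tilde S\le d$. By (i), the maximum of $f$ is at most $d/2$. This holds for every $\eta>0$, so $J_w(S)\le d/2$ for all $w$ and $U$.

Finally, $J_{\lambda w}=\lambda T_w-\lambda^2V_w$. This is at most $d/2$ for all $\lambda\ge0$ exactly when (2) holds. ∎

### Proof of Theorem 2

**Upper bound.** The diagonal entry $M_{ii}=u$ contributes $p_iu-p_i^2g(u)$ to $J_p(M)$. This function is concave and is maximized at $u=\ell_i$.

Multiply each row of $M$ by a factor in $[0,1]$ that moves its diagonal entry to the nearest point of $[0,\ell_i]$. Call the result $M'$. No diagonal contribution decreases. No off-diagonal cost increases, since $g(su)\le g(u)$ for $s\in[0,1]$. Moreover, $\operatorname{rank}M'\le d$ and $T':=T_p(M')\in[0,H]$. By (1) and (2),
$$\mathcal I/q\le J_p(M')\le T'-\frac{T'^2}{2d}\le F(d,H).$$

**Construction.** Put $r=d-3$, $t_i=\theta\ell_i$, and $T_0=\sum_ip_it_i=\min\{d,H\}$. Since $\ell\ge\log3$, the hypotheses give $r\ge d/2\ge4\ell^2\log(2n)$.

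Draw $u_1,\dots,u_n$ independently and uniformly from $\{\pm r^{-1/2}\}^r$. Set
$$\phi_i=\frac1{\sqrt\beta}\Big(\sqrt{t_i}\,u_i,\ \frac{t_i}{\sqrt{2r}},\ s_i,\ 0\Big),\qquad \psi_i=\frac1{\sqrt\beta}\Big(\sqrt{t_i}\,u_i,\ -\frac{t_i}{\sqrt{2r}},\ 0,\ s_i\Big),$$
where $s_i^2=\beta-t_i-t_i^2/(2r)\ge0$. These are unit vectors, and
$$M_{ij}=\sqrt{t_it_j}\,\langle u_i,u_j\rangle-\frac{t_it_j}{2r}.$$
For every draw, $T_p\ge T_0-\ell T_0/(2r)$ and $m\ge-T_0^2/(2r)$. Using $T_0\le d\le2r$ and $F=T_0-T_0^2/(2d)$, we obtain $T_p+m\ge F-\ell-3$.

The matrix $M$ is symmetric, so $c_j=c_j'$. Convexity gives $(e^{ac}-1)/a\le e^c-1$ for $0<a\le1$, and likewise for $b$. Hence (3) implies
$$\mathcal I/q\ge F-\ell-3-\sum_jp_j(e^{c_j}-1)_+ .\tag{4}$$

**Bounding the last term.** By Hoeffding's inequality, for $i\ne j$,
$$\Pr(M_{ij}>1)\le\Pr(\langle u_i,u_j\rangle>1/\ell)\le e^{-r/(2\ell^2)}\le(2n)^{-2}.$$
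So all off-diagonal entries are at most $1$ with probability at least $3/4$.

The diagonal term of $c_j$ is at most $p_j\big((1+1/p_j)^\theta-1\big)\le p_j^{1-\theta}$. Put $\omega=p_{\max}^{1-\theta}\le1$. On the event above, $c_j\le\omega+\xi_j$, where
$$\xi_j=\sum_{i\ne j}v_{ij},\qquad v_{ij}=p_i\big(e^{\min\{M_{ij},1\}}-1\big).$$

Condition on $u_j$. The variables $v_{ij}$ are then independent and lie in $[-1,1]$. Their means are nonpositive, because
$$\mathbb Ee^{M_{ij}}=\cosh\big(\sqrt{t_it_j}/r\big)^r\,e^{-t_it_j/(2r)}\le1 .$$
Also $|v_{ij}|\le2p_i|M_{ij}|$, and $t_it_j\le r$ gives $\mathbb EM_{ij}^2\le5t_it_j/(4r)$. Therefore
$$\sum_{i\ne j}\mathbb Ev_{ij}^2\le5p_{\max}\ell\,T_0/r\le10\,\ell p_{\max}\le10 .$$
It follows that $\mathbb E(\xi_j)_+^2\le\operatorname{Var}\xi_j\le10\,\ell p_{\max}$. The inequality $e^{2v}\le1+2v+5v^2$ on $[-1,1]$ gives $\mathbb Ee^{2\xi_j}=O(1)$. By Cauchy–Schwarz,
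$$\mathbb E(e^{\omega+\xi_j}-1)_+\le\mathbb E\big[(\omega+(\xi_j)_+)\,e^{1+\xi_j}\big]=O(\varepsilon).$$

By Markov's inequality, $\sum_jp_j(e^{\omega+\xi_j}-1)_+=O(k\varepsilon)$ with probability at least $1/2$. Some draw satisfies both events, and (4) completes the proof. ∎

### Proof of Theorem 3

Expanding the square gives
$$\sum_ip_i\|\bar\phi_i-\bar\psi_i\|^2=\operatorname{rank}\Sigma-2T_p(M)+\sum_{i,j}p_ip_jM_{ij}^2 .\tag{5}$$
We will show that $T_p(M)$ is close to $d$ and that the last sum is not much larger than $d$. The method is to prove approximate versions of conditions (ii) and (iii) above, using the fact that no perturbation can raise $J$ above $d/2$.

We use two elementary facts. First, suppose a matrix satisfies the hypothesis of Theorem 1 and has $J_w\ge(1-\delta)d/2$. Then $T_w\ge0$, and (2) gives $T_w-T_w^2/(2d)\ge(1-\delta)d/2$. Together with $0\le J_w\le d/2$, this yields
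$$|T_w-d|\le\sqrt\delta\,d,\qquad (\tfrac12-\sqrt\delta)\,d\le V_w\le2d .\tag{6}$$
By Lemma 1, this applies to $M$ with weights $p$.

Second, $g(u)\ge u^2/2$ for $u\ge0$, and $g(u)\ge u^2/(2-u)$ for $u\le0$. Hence
$$u^2\le3\beta\,g(u)\qquad\text{for }|u|\le\beta .\tag{7}$$
All entries of $M$ lie in this range.

Set $\tau=\beta^{2/3}\delta^{1/6}$. We prove that (5) is $O(\beta^3\tau)d$, which implies the theorem. By (6) and (7), (5) is always at most $7\beta d$, so we may assume $\tau\le1$. Then $\beta^2\sqrt\delta=\tau^3\le\tau$.

**Step 1: Trimming the weights.** Let $w$ maximize $2\beta\sum_iw_i-V_w(M)$ over the box $0\le w\le p$. Put $\Delta=V_p(M)-V_w(M)$. Comparing $w$ with $p$ gives
$$\Delta\ge2\beta\sum_i(p_i-w_i)\ge2\big(T_p(M)-T_w(M)\big).$$
Thus $J_w(M)\ge J_p(M)+\Delta/2$, and Theorem 1 forces $\Delta\le\delta d$. By (7),
$$\sum_{i,j}(p_ip_j-w_iw_j)M_{ij}^2\le3\beta\delta d .\tag{8}$$
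From now on, restrict to the support of $w$. Decreasing a weight cannot improve the objective that defines $w$, so
$$\sum_jw_j\big(g(M_{ij})+g(M_{ji})\big)\le2\beta\qquad\text{for every }i.\tag{9}$$

Regard a matrix $B$ as the operator $(Bf)_i=\sum_jB_{ij}w_jf_j$ on $L^2(w)$. Its trace is $T_w(B)$. The Hilbert–Schmidt inner product is $\langle B,B'\rangle=\sum_{i,j}w_iw_jB_{ij}B'_{ij}$, with norm $\|\cdot\|$. A symmetric matrix and its operator have the same numbers of positive and negative eigenvalues.

Let $S$ and $A$ be the symmetric and antisymmetric parts of $M$, and let $G_{ij}=g(S_{ij})$. We have
$$\tfrac12\big(g(M_{ij})+g(M_{ji})\big)=G_{ij}+e^{S_{ij}}(\cosh A_{ij}-1).$$
Hence $J_w(S)\ge J_w(M)\ge(1-\delta)d/2$, so (6) applies to $S$. Since $J_w(S)\le d/2$,
$$\sum_{i,j}w_iw_j\,e^{S_{ij}}(\cosh A_{ij}-1)\le\delta d/2 .\tag{10}$$
By (9), $\sum_jw_jG_{ij}\le\beta$ for every $i$. The Schur test and (7) now give
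$$\|G\|_{\mathrm{op}}\le\beta,\qquad \sum_jw_jS_{ij}^2\le3\beta^2\quad\text{for every }i.\tag{11}$$

**Step 2: Approximate positivity of $G$.** We claim that
$$B\succeq0\ \text{ and }\ \max_iB_{ii}\le D\quad\Longrightarrow\quad\langle B,G\rangle\ge-5D\sqrt\delta\,d .\tag{12}$$
For any vector $f$ with entries in $[-1,1]$, apply Theorem 1 with weights $w_i(1\pm f_i)$:
$$2J_w(S)-2\langle ff^\top,G\rangle=J_{w(1+f)}(S)+J_{w(1-f)}(S)\le d .$$
So $\langle ff^\top,G\rangle\ge-\delta d/2$.

Take $f_i=\sin\gamma_i$, where $\gamma$ is a centered Gaussian vector with covariance $Z=(\sqrt\delta/D)B$. With $\alpha=(Z_{ii}+Z_{jj})/2$, we have $|Z_{ij}|\le\alpha\le\sqrt\delta$ and
$$\mathbb Ef_if_j=e^{-\alpha}\sinh Z_{ij}=\frac12\int_{\alpha-Z_{ij}}^{\alpha+Z_{ij}}e^{-s}\,ds .$$
The integrand lies in $[1-2\alpha,1]$, so $|\mathbb Ef_if_j-Z_{ij}|\le2\delta$. Since $G$ has nonnegative entries, averaging gives
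$$\langle Z,G\rangle\ge-\delta d/2-2\delta V_w(S)\ge-5\delta d .$$
This proves (12).

**Step 3: Approximate stationarity.** Let $B$ be symmetric with $|B_{ij}|\le D$ and $\|B\|^2\le6D^2d$. Put $\eta=\sqrt\delta/D$, and suppose $S-\eta B$ has at most $d$ positive eigenvalues. We claim that
$$\langle S+G,B\rangle\le T_w(B)+17D\sqrt\delta\,d .\tag{13}$$
The identity $g(s+h)=g(s)+(s+g(s))h+e^sg(h)$ and the bound $J_w(S-\eta B)\le d/2$ give
$$\eta\big(\langle S+G,B\rangle-T_w(B)\big)\le\frac{\delta d}2+\sum_{i,j}w_iw_j\,e^{S_{ij}}g(-\eta B_{ij}).$$
We have $g(h)\le h^2$ for $|h|\le1$, and $e^s\le2+2g(s)$ for all $s$. The last sum is therefore at most $2\eta^2\|B\|^2+2\delta V_w(S)\le16\delta d$. Dividing by $\eta$ proves (13).

**Step 4: The symmetric part.** Let $\Pi$ be the spectral projection of the operator $S$ onto its eigenvalues greater than $\tau$. Let $S_\tau$ be the operator product $S\Pi$. Then $\operatorname{rank}\Pi\le d$, and as operators
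$$0\preceq\Pi\preceq S^2/\tau^2,\qquad 0\preceq S_\tau\preceq S^2/\tau .$$
The matrix of the operator $S^2$ has diagonal entries $\sum_jw_jS_{ij}^2$. By (11), the diagonal entries of $\Pi$ and $S_\tau$, and hence all their entries in absolute value, are at most $D=3\beta^2/\tau^2$. For this choice, $D\sqrt\delta=3\tau$.

Since $S-\eta\Pi\preceq S$, we may apply (13) to $\Pi$. Together with (12), it gives
$$T_w(S_\tau)=\langle S,\Pi\rangle\le d-\langle G,\Pi\rangle+O(\tau)d\le(1+O(\tau))\,d .$$
By (6), the operator $S-S_\tau$ has trace at least $-O(\tau)d$. Its positive eigenvalues sum to at most $\tau d$. Its nuclear norm is therefore $O(\tau)d$. Applying (12) to $S_\tau$ and using $\|G\|_{\mathrm{op}}\le\beta$, we obtain
$$\langle S,G\rangle=\langle S_\tau,G\rangle+\langle S-S_\tau,G\rangle\ge-O(\beta\tau)\,d .\tag{14}$$

Next apply (13) with $B=S$ and $D=\beta$. This is allowed because $\eta\le1$ and $\|S\|^2\le3\beta V_w(S)\le6\beta d$. We get
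$$\|S\|^2+\langle S,G\rangle\le(1+O(\tau))\,d .\tag{15}$$
Combining (14) and (15) gives $\|S\|^2\le(1+O(\beta\tau))d$.

**Step 5: The antisymmetric part.** Inequality (10) controls $A_{ij}$ unless $S_{ij}$ is very negative. To handle those entries, define
$$\chi(u)=3u^2+2u\,g(u)-6g(u)=(2u-6)e^u+u^2+4u+6 .$$
We have $\chi(0)=\chi'(0)=0$ and $\chi''(u)=2-2(1-u)e^u\ge0$. Thus $\chi\ge0$ everywhere, and $\chi(u)\ge\chi(-1)=3-8/e>1/20$ for $u\le-1$. By (6), (14), and (15),
$$\sum_{i,j}w_iw_j\chi(S_{ij})=3\big(\|S\|^2+\langle S,G\rangle\big)-\langle S,G\rangle-6V_w(S)\le O(\beta\tau)\,d .$$

The pairs with $S_{ij}<-1$ therefore have total weight $O(\beta\tau)d$. Since $|A_{ij}|\le\beta$, they contribute $O(\beta^3\tau)d$ to $\|A\|^2$. On all other pairs, $A_{ij}^2\le2e\cdot e^{S_{ij}}(\cosh A_{ij}-1)$, so by (10) they contribute at most $e\delta d$. Hence
$$\|M\|^2=\|S\|^2+\|A\|^2\le\big(1+O(\beta^3\tau)\big)d .$$

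By (8), the same bound holds for $\sum_{i,j}p_ip_jM_{ij}^2$. Substituting it into (5), with $\operatorname{rank}\Sigma\le d$ and $T_p(M)\ge(1-\sqrt\delta)d$, shows that (5) is $O(\beta^3\tau)d$. ∎

### Proof of Corollary 1

Since $p_i\ge e^{-\ell}$, we have $n\le ke^\ell$. Thus $\ell$ and $\log n$ are both $d^{o(1)}$, and the hypotheses of Theorem 2 hold for large $d$. Here $F=d/2$ and $\varepsilon\le d^{-c^2}+d^{-c/2+o(1)}$. As $k\le d$, every maximizer satisfies the hypothesis of Theorem 3 with $\delta=O(\ell/d+\varepsilon)=d^{-\Omega(1)}$.

For any vectors $u$ and $v$, we have $\|u\|^2d_{\cos}(u,v)\le2\|u-v\|^2$. Indeed, if their angle $\alpha$ is acute, then $\|u-v\|^2\ge\|u\|^2\sin^2\alpha\ge\|u\|^2(1-\cos\alpha)$. Otherwise $\|u-v\|\ge\|u\|$. Therefore
$$\sum_i\pi_i\,d_{\cos}(\bar\phi_i,\bar\psi_i)\le\frac2{(1-\delta)d}\sum_ip_i\|\bar\phi_i-\bar\psi_i\|^2=O(\beta^4\delta^{1/6})=d^{-\Omega(1)} .$$
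∎

### Proof of Proposition 1

By symmetry, assume $a\ge b$, so that $\kappa=k/a$. Since $\beta\langle\mathbb Ex,\mathbb Ey\rangle=qm$, the hypothesis says that $m\ge0$.

Put $s=V_p/\kappa$. The mean of $ac_j$ under the weights $p_j/k$ is $(m+V_p)/\kappa\ge s$. By Jensen's inequality and the monotonicity of $g$ on $[0,\infty)$, we have $\sum_jp_j\,g(ac_j)/a\ge\kappa g(s)$. Inequality (2) gives $T_p\le\sqrt{2d\kappa s}$. Substituting both bounds into (1),
$$\frac{\mathcal I}q\le\sqrt{2d\kappa s}-\kappa s-\frac\kappa2g(s)\le\sqrt{2d\kappa s}-\frac\kappa2(e^s-1).$$

If the right side is not positive, the claim holds. Otherwise
$$\kappa^2(e^s-1)^2/4<2d\kappa s\le2d\kappa(e^s-1),$$
so $s<\log(1+8d/\kappa)$. The claim then follows from $\mathcal I/q\le\sqrt{2d\kappa s}$. ∎
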